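\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calO}{\mathcal O}
\newcommand{\sen}{s_{\mathrm{in}}}

\title{Averaging Local Inverse Fisher Matrices Can Make\\ Decentralized Natural Policy Gradient Exponentially Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Momentum-based Decentralized Natural Policy Gradient method (MDNPG) of Chen, Feng, Gao and Wei, each agent preconditions the tracked gradient with its own Fisher matrix. Its authors proved convergence to a stationary point and asked about global convergence. We study this question for tabular softmax policies in a layered MDP of horizon $H$, with exact gradients, exact Fisher matrices, exact network averaging and a constant step size $\eta$. The agents share their transitions and rewards, and their initial distributions agree within a factor $1+\delta\le2$. For every $\eta$, every $H\gtrsim\delta^{-4}$ and every discount factor $\gamma\ge1-1/H$, we give an instance of polynomial size, with initial logits of size $\mathrm{poly}(H)(1+\eta)$, on which MDNPG keeps a constant optimality gap for $(1+1/\eta)\exp(\Omega(\delta^4H))$ iterations. Any one agent working alone reaches any fixed accuracy on this instance in $(1+1/\eta)\,\mathrm{poly}(H)$ iterations. An upper bound in the same setting shows that the exponent $\delta^4H$ is optimal up to a constant factor.
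\end{abstract}

\section{Introduction}

Policy optimization treats reinforcement learning (RL) as the maximization of an expected return over a family of policies. The objective is not concave, so generic arguments only give stationary points. The natural policy gradient method (NPG) \cite{kakade} does better. For tabular softmax policies in a Markov decision process (MDP), it reaches a nearly optimal policy with any constant step size. The number of iterations is polynomial in the horizon and does not depend on how rarely the important states are visited \cite{agarwal}. The reason is an exact cancellation: the probability of visiting a state multiplies both the gradient and the Fisher information matrix (FIM).

Chen, Feng, Gao and Wei \cite{chen} introduced MDNPG, a decentralized version of NPG in which the $n$ agents exchange vectors but never exchange FIMs. They showed that it finds an $\epsilon$-stationary point with $\calO(n^{-1}\epsilon^{-3})$ trajectories per agent. Their ascent inequality uses only upper and lower spectral bounds on the preconditioners, so disagreement among the local FIMs does no harm to this rate. The first open direction they list is global convergence. We ask whether the global guarantee of NPG tolerates the same disagreement.

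\subsection{Multi-task reinforcement learning}

We consider a very mild case of the multi-task model of \cite{chen}. A finite state space is divided into layers $\calS_0,\dots,\calS_{H-1}$. An action from a finite set $\calA$ moves the state from one layer to the next according to a kernel $P$, and the episode ends after $H$ actions. The rewards satisfy $r(s,a)\in[-1,1]$, and the discount factor is $\gamma\in(0,1]$. All agents have the same $P$, $r$ and $\gamma$. They differ only in their initial distributions $\rho_1,\dots,\rho_n$ on $\calS_0$. Unreachable states are discarded.

The policy is $\pi_\theta(a|s)\propto\exp\theta(s,a)$. For $s\in\calS_h$, let
\[
Q^\pi(s,a)=\gamma^hr(s,a)+\sum_{s'}P(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),
\]
with value zero after the last layer. Thus all values are discounted from step $0$. Write $V^\star(s)$ for the optimal value of $s$. The agents wish to solve
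\[
V^\star=\sup_\theta\Big\{V(\theta):=\frac1n\sum_{i=1}^nV_i(\theta)\Big\},\qquad V_i(\theta)=\sum_s\rho_i(s)V^{\pi_\theta}(s).
\]
One policy is optimal at every state, so there is no conflict between the tasks.

\subsection{Decentralized optimization setup}

As in \cite{chen}, the FIM of agent $i$ is
\[
F_i(\theta)=\mathbb E\Big\{\frac1H\sum_{h=0}^{H-1}\nabla_\theta\log\pi_\theta(a^h|s^h)\,\nabla_\theta\log\pi_\theta(a^h|s^h)^{\mathsf T}\Big\},
\]
where the trajectory starts from $\rho_i$ and follows $\pi_\theta$. Given a doubly stochastic matrix $W$, MDNPG starts from $\theta_i^0=\theta^0$ and $y_i^0=v_i^{-1}=0$, and iterates
\begin{equation}\label{eq:mdnpg}
y_i^{t+1}=\sum_jW_{ij}\big(y_j^t+v_j^t-v_j^{t-1}\big),\qquad
\theta_i^{t+1}=\sum_jW_{ij}\big(\theta_j^t+\eta F_j(\theta_j^t)^\dagger y_j^{t+1}\big).
\end{equation}
Here $\dagger$ is the Moore--Penrose inverse and $v_i^t$ estimates $\nabla V_i(\theta_i^t)$. We speak of \emph{exact MDNPG} when $v_i^t=\nabla V_i(\theta_i^t)$.

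\subsection{Main contributions and outline of this paper}

Suppose that the network averages exactly and that the $\rho_i$ agree within a factor $1+\delta\le2$.
\begin{itemize}
\item Let $H\gtrsim\delta^{-4}$ and $\gamma\ge1-1/H$. For each constant step size and each $n\ge2$, we give an instance and an initial policy on which exact MDNPG needs $\exp(\Omega(\delta^4H))$ iterations to reach constant accuracy. From the same initial policy, the cost for a single agent is polynomial in $H$. The lower bound persists for the sampled gradients of \cite{chen} when $n$ is even and large.
\item We prove that exact MDNPG converges globally in this setting, with an iteration bound whose only superpolynomial factor is $\exp(\delta^4H/64)$. The two exponents match up to a constant factor.
\end{itemize}

Section~\ref{sec:results} states the results and discusses earlier work. Section~\ref{sec:instance} describes the hard instance. Section~\ref{sec:main} derives the main results from a few lemmas, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists open questions.

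\section{Exact MDNPG and complexity results}\label{sec:results}

\subsection{Local FIMs act as varying step sizes}

\begin{assumption}\label{as:W}
The network is fully connected with $W_{ij}=1/n$.
\end{assumption}
\begin{assumption}\label{as:rho}
For some $\delta\in[0,1]$, one has $\rho_i(s)\le(1+\delta)\rho_j(s)$ for all $i,j,s$.
\end{assumption}

Under Assumption~\ref{as:W} all agents hold the same parameter $\theta^t$, and \eqref{eq:mdnpg} becomes
\begin{equation}\label{eq:avg}
\theta^{t+1}=\theta^t+\eta\Big(\frac1n\sum_iF_i(\theta^t)^\dagger\Big)\bar v^t,\qquad \bar v^t=\frac1n\sum_iv_i^t.
\end{equation}
Centralized NPG would use $\bar F^\dagger$ instead, where $\bar F=\frac1n\sum_iF_i$. Write $\pi^t,V^t,Q^t$ for the policy and its values at iteration $t$. Let $d_i^t(s)$ be the probability that agent $i$ visits $s$ under $\pi^t$.

\begin{lemma}\label{lem:update}
Under Assumptions~\ref{as:W} and~\ref{as:rho}, exact MDNPG satisfies
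\begin{equation}\label{eq:mw}
\pi^{t+1}(a|s)\propto\pi^t(a|s)\exp\big(\lambda\,w^t(s)\,Q^t(s,a)\big),\qquad
w^t(s)=\Big(\frac1n\sum_id_i^t(s)\Big)\Big(\frac1n\sum_i\frac1{d_i^t(s)}\Big),
\end{equation}
with $\lambda=\eta H$. Moreover $1\le w^t(s)\le1+\delta^2/4$, and $\bar F^\dagger\preceq\frac1n\sum_iF_i^\dagger\preceq(1+\delta^2/4)\bar F^\dagger$.
\end{lemma}

For a single agent, and for centralized NPG, $w^t(s)=1$. So at every state MDNPG takes the NPG step, lengthened by a factor of at most $1+\delta^2/4$.

\subsection{Theoretical results}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $\delta\in(0,1]$, $H\ge C\delta^{-4}$, $\gamma\in[1-1/H,1]$ and $\eta>0$. Then there exist an instance satisfying Assumptions~\ref{as:W} and~\ref{as:rho}, with at most $4H^2$ states and $H$ actions, and an initial parameter with $\|\theta^0\|_\infty\le H^{15}(1+\eta)$, such that exact MDNPG obeys
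\begin{equation}\label{eq:lower}
V^\star-V(\theta^t)>\frac1{50}\qquad\text{for all }\ t\le\Big(1+\frac1\eta\Big)\exp\big(10^{-6}\delta^4H\big).
\end{equation}
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:W} and~\ref{as:rho} hold, let $\eta,\epsilon>0$, and put $D=\max_{s,a}\log(1/\pi^0(a|s))$. Exact MDNPG satisfies $V^\star(s)-V^t(s)\le\epsilon$ at every state, and hence $V^\star-V(\theta^t)\le\epsilon$, whenever
\[
t\ge\frac{9H^4+2H^2D/\eta}{\epsilon^2}\,\exp\Big(\frac{\delta^4H}{64}\Big).
\]
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:lower} one has $D\le3H^{15}(1+\eta)$. Apply Theorem~\ref{thm:upper} with $n=1$ and $\delta=0$. It shows that an agent who ignores the others, and uses the same $\theta^0$ and $\eta$, is $\epsilon$-optimal for the \emph{team} objective after $\calO(H^{17}(1+1/\eta)\epsilon^{-2})$ iterations. The same holds for centralized NPG. The slowdown is therefore caused by inverting the FIMs before averaging them.
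\end{remark}

\begin{remark}
Fix $\eta$ and $\epsilon\le1/50$, and consider instances with $\gamma\ge1-1/H$ that obey the size bounds of Theorem~\ref{thm:lower}. By the two theorems, the worst-case number of iterations is polynomial in $H$ if and only if $\delta=\calO((\log H/H)^{1/4})$. These statements are asymptotic. We have not optimized the constants or the powers of $H$.
\end{remark}

The stochastic method of \cite{chen} forms $v_i^0$ from $B$ trajectories. At each later iteration it draws one trajectory $\tau_i^t$ per agent and sets
\begin{equation}\label{eq:storm}
v_i^t=g_i(\tau_i^t|\theta^t)+(1-\beta)\Big(v_i^{t-1}-\frac{p_i(\tau_i^t|\theta^{t-1})}{p_i(\tau_i^t|\theta^t)}\,g_i(\tau_i^t|\theta^{t-1})\Big).
\end{equation}
Here $p_i$ is the trajectory law of agent $i$, and $g_i$ is the REINFORCE estimator, which we take with a common constant baseline.

\begin{corollary}\label{cor:stoch}
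Fix $\delta,H,\gamma,\eta$ as in Theorem~\ref{thm:lower}, and fix $\beta\in(0,1]$ and $B\ge1$. Run MDNPG on the instance of that theorem with the estimator \eqref{eq:storm} and exact FIMs. Then the probability of \eqref{eq:lower} tends to one as $n\to\infty$ through the even integers.
\end{corollary}

\begin{remark}
These results do not contradict \cite{chen}. The theorem there concerns stationarity, and it assumes uniformly positive definite FIMs and uniformly bounded importance weight variance. Tabular softmax policies satisfy neither assumption. What Theorem~\ref{thm:lower} excludes is an extension to MDNPG of the global guarantee that NPG has for these policies.
\end{remark}

\subsection{Related work}

\paragraph{Single-agent (natural) policy gradient.}
Agarwal et al.\ \cite{agarwal} prove the $\calO(1/t)$ global rate of softmax NPG, building on the state-by-state regret argument of Even-Dar et al.\ \cite{evendar}. Lemma~\ref{lem:leader} below is their argument with weights inserted. Linear rates are obtained in \cite{xiao,liu}, and finite horizons are treated in \cite{barua}. Softmax policy gradient with mismatched state weights is studied in \cite{laroche,wang}, where asymptotic rates are derived. Li et al.\ \cite{li} show that softmax policy gradient \emph{without} preconditioning can take exponential time, by compounding delays along a chain of states. Our instance also compounds delays. In our case, however, no state ever takes a shorter step than NPG would, and the delay comes from the timing of small fluctuations. For stationarity, black-box lower bounds of order $\epsilon^{-3}$ appear in \cite{paczolay}.

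\paragraph{Multi-agent policy gradient.}
The closest positive result is that of Yang et al.\ \cite{yang}. For shared transitions and private rewards, they prove a nearly dimension-free global rate for a decentralized NPG method. That method tracks $Q$-functions, so the factor $w^t(s)$ never arises. Lan et al.\ \cite{lan} use ADMM to approximate the direction given by the pooled FIM. When the transitions differ, the objective itself can obstruct global convergence \cite{zeng}. Our objective is that of an ordinary MDP.

\paragraph{Distributed second-order optimization.}
The discrepancy between an average of inverses and the inverse of an average is known as inversion bias. For strongly convex quadratics a small bias still permits fast linear convergence \cite{dane,giant}. Determinantal averaging corrects the bias due to sampling \cite{derezinski}, and it has recently been adapted to the estimation of a single NPG direction \cite{pda}. We know of no earlier result in which an arbitrarily small constant inversion bias turns a polynomial iteration bound into an exponential one.

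\section{The hard instance}\label{sec:instance}

The idea is as follows. Under \eqref{eq:mw}, the $w$-weighted running mean of $V^t(s)$ is essentially the largest $w$-weighted running mean of $Q^t(s,a)$. If a new action leads for a while, the state gains value for some time and then gives the same \emph{weighted} amount back. We arrange that it gains while $w^t(s)=\chi>1$ and gives back while $w^t(s)=1$. In unweighted terms it then loses $\chi$ times what it gained. Doing this on all time scales at once postpones the growth of the value by a factor $1+\Omega((\chi-1)^2)$ per layer.

\subsection{Epochs and target profiles}

We specify undiscounted rewards in $[-2,2]$. The actual reward in layer $h$ is the specified one divided by $8\gamma^h$, and it lies in $[-1,1]$ because $\gamma^h\ge1/4$. For this instance, $V^t(s)$, $V^\star(s)$ and $Q^t(s,a)$ always refer to the specified rewards. They are $8$ times the actual values, so \eqref{eq:mw} holds with $\lambda=\eta H/8$. Put
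\[
p=\frac{\lfloor n/2\rfloor}n,\qquad\chi=1+\frac{p(1-p)\delta^2}{1+\delta},\qquad q=\chi^{1/3},\qquad\alpha=q-1.
\]
Then $\chi\le9/8$ and $\delta^2/36\le\alpha\le1/24$. Put also
\[
J=\Big\lceil\frac1\alpha\Big\rceil,\quad m=\Big\lceil\frac{256}\alpha\Big\rceil,\quad k_0=\Big\lceil\frac{4\log H}{\log q}\Big\rceil,\quad N=k_0+\Big\lfloor\frac{H-2}m\Big\rfloor,\quad L=m(N-k_0).
\]
By taking $C$ large, we may assume that $H$ exceeds any given absolute constant and that
\begin{equation}\label{eq:params}
\alpha\ge H^{-1/2},\qquad2\le q^J\le3,\qquad2J+1\le k_0<N<H,\qquad N-k_0\ge\alpha H/300.
\end{equation}

Extend every sequence indexed by $t$ to real $t\ge0$ by rounding $t$ down. Let
\[
t_{-1}=0,\qquad t_j=H^{10}(1+1/\lambda)\,q^j,\qquad I_j=[t_{j-1},t_j)\qquad(0\le j\le N).
\]
We call $I_j$ the $j$-th \emph{epoch}. The \emph{profile} $[V(s)]\in\mathbb R^{N+1}$ lists the averages of $V^t(s)$ over $I_0,\dots,I_N$, and $[Q(s,a)]$ is defined likewise. A \emph{pattern} is a vector $\omega\in[1,\chi]^{N+1}$. It defines running means of any $f\in\mathbb R^{N+1}$ by
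\[
R_j(f)=\frac1{\phi_j}\sum_{i\le j}\omega_i|I_i|f_i,\qquad\phi_j=\sum_{i\le j}\omega_i|I_i|\in[t_j,\chi t_j].
\]
We have $f_0=R_0(f)$. For $j\ge1$ we have $|I_j|=\alpha t_j/q$ and $\omega_j|I_j|f_j=\phi_jR_j(f)-\phi_{j-1}R_{j-1}(f)$. Hence
\begin{equation}\label{eq:invert}
\|f\|_\infty\le\frac3\alpha\max_j|R_j(f)|\le H\max_j|R_j(f)|.
\end{equation}
For $1\le j<N$, let $E^j$ have entry $1$ at $j$, entry $-q^2$ at $j+1$, and zeros elsewhere. Since $\chi|I_j|=q^2|I_{j+1}|$,
\begin{equation}\label{eq:move}
(\omega_j,\omega_{j+1})=(\chi,1)\quad\Longrightarrow\quad0\le R_j(E^j)\le\chi\alpha\ \text{ and }\ R_i(E^j)=0\ \text{ for }i\ne j.
\end{equation}

Finally, let $\zeta=1/(2H)$. For $0\le k\le N$ define ramps $G^k$ and targets $U^k$ by
\[
G^k_j=\min\{1,q^{j-k}\},\qquad U^k=\zeta\sum_{i=0}^{k-1}G^i+(1-k\zeta)G^k.
\]
Define $U^x$ for real $x\in[0,N]$ by linear interpolation. Each $U^x$ is nondecreasing with entries in $[0,1]$. Part (a) of the next lemma advances a target by means of the vectors $E^j$. Part (b) supplies, for each $j$, a mixture of earlier targets whose advantage over $U^x$ peaks at time $t_j$.

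\begin{lemma}\label{lem:targets}
Let $x=k_0+(l-1)/m$ with $1\le l\le L$, and let $k=\lfloor x\rfloor$. For $J\le j<k$ there are numbers $z_j\ge0$ and $\mu_{j0},\dots,\mu_{jj}\ge0$ with $\sum_i\mu_{ji}\le1$, such that:
\begin{enumerate}
\item[(a)] $\big\|U^{x+1/m}-U^x-\frac12\sum_{j=J}^{k-1}z_jE^j\big\|_\infty\le3H^{-4}$;
\item[(b)] for every pattern, $f^j=\sum_i\mu_{ji}U^i-U^x$ satisfies $R_j(f^j)-R_i(f^j)\ge\chi\alpha z_j+16H^{-3}$ for all $i\ne j$.
\end{enumerate}
\end{lemma}

\subsection{States, actions and initialization}

Let $\calA=\{0,\dots,N\}$. To \emph{stop} means to collect zero reward for the rest of the episode. Initial logits are zero unless stated otherwise. We define distributions $X_x$ on states, whose mean value $V^t(X_x)$ is meant to have profile close to $U^x$.

\paragraph{Seeds (level $0$).}
For $0\le k\le k_0$, let $X_k$ be a single state with pattern $\omega\equiv1$. Its action $j$ pays $U^k_j$ and stops. The initial logit of this action is $-\lambda\sum_{i\le j}|I_i|(U^k_j-U^k_i)$.

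\paragraph{Delay states (levels $1,\dots,L$).}
For level $l$, take $x,k,z_j,\mu_{ji}$ from Lemma~\ref{lem:targets}. This level has two states $s_{l,0}$ and $s_{l,1}$, and $X_{x+1/m}$ is uniform on them. The pattern of $s=s_{l,b}$ has $\omega_j=\chi$ if $j\equiv b\pmod2$, and $\omega_j=1$ otherwise. Call an action $j$ \emph{special} if $J\le j<k$ and $j\equiv b\pmod2$. A special action pays a reward $c_{s,j}\in[-2,2]$, to be chosen later. It then moves to $X_i$ with probability $\mu_{ji}$ for each $i\le j$, and stops with the remaining probability. Every other action pays zero and moves to $X_x$.

\paragraph{Initial states.}
The layer $\calS_0$ contains an entrance $\sen$, two clocks $s_{\rm lo}$ and $s_{\rm hi}$, and an idle state that pays zero and stops. In this order, $\lfloor n/2\rfloor$ agents have the initial distribution
\[
\Big(\frac12,\ \frac16,\ \frac1{3(2+\delta)},\ \frac{1+\delta}{3(2+\delta)}\Big).
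\]
For the other agents the last two entries are swapped. Assumption~\ref{as:rho} holds. If the visitation probabilities of the two groups at $s$ have ratio $\varrho$, then $w^t(s)=1+p(1-p)(\varrho-1)^2/\varrho$. Therefore $w^t(s)\in[1,\chi]$ at all states, with $w^t(s_{\rm lo})=1$ and $w^t(s_{\rm hi})=\chi$.

\paragraph{Clocks.}
Let $\xi=H^{-8}$ and $\kappa_l=\xi^l/(H^3\lambda t_N)$. Consider the clock of weight $w\in\{1,\chi\}$. Its action $j$ has initial logit $-H^9j$ and pays
\[
\frac{H^9}{\lambda w}\sum_{i=0}^{j-1}\frac1{t_i}\le\frac q{\alpha H}\le1.
\]
For every $l$, this action moves with probability $\kappa_l$ to each level-$l$ state whose pattern has $\omega_j=w$. These probabilities add up to at most $H\kappa_0\le1$. With the remaining probability it stops.

\paragraph{Entrance.}
Action $0$ at $\sen$ has initial logit $\log\kappa_{L+1}$, pays zero and moves to $X_N$. Every other action pays $2/3$ and stops.

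\medskip
Place level $l$ in layer $L+1-l\le H-1$. Transitions that skip layers pass through zero-reward relay states at which all actions are identical. One chain of relays for each destination, and one for stopping, gives at most $4H^2$ states in all. In absolute value, the initial logits are at most $\lambda t_{k_0}\le qH^{14}(1+\lambda)$ at seeds, $H^{10}$ at clocks, and $H^2+\lambda$ at the entrance. So $\|\theta^0\|_\infty\le H^{15}(1+\eta)$.

\section{Proof of main results}\label{sec:main}

Both theorems rest on a two-sided estimate for multiplicative weights.

\begin{lemma}\label{lem:leader}
Suppose that the multiplicative update in \eqref{eq:mw} holds at $s$ and at all states reachable from $s$, with arbitrary weights in $[1,\chi]$, and that $|Q^t|\le Q_{\max}$. Then $V^t(s)$ is nondecreasing in $t$, and for all real $t\ge0$,
\[
0\le\frac1\lambda\log\sum_a\pi^0(a|s)\exp\Big(\lambda\int_0^tw^u(s)Q^u(s,a)\,du\Big)-\int_0^tw^u(s)V^u(s)\,du\le2\chi Q_{\max}.
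\]
\end{lemma}

For the lower bound we use \emph{auxiliary dynamics}. They follow \eqref{eq:mw}, except that the update at the entrance uses $\min\{Q^t(\sen,0),2/3\}$ in place of $Q^t(\sen,0)$. Consequently
\begin{equation}\label{eq:closed}
\pi^t(0|\sen)\le\kappa_{L+1}\qquad\text{for all }t.
\end{equation}
No state leads to the entrance, so Lemma~\ref{lem:leader} applies at all other states. The next lemma says that the clocks impose the intended patterns.

\begin{lemma}\label{lem:profile}
Run the auxiliary dynamics with any rewards $c_{s,j}\in[-2,2]$. Let $s$ be a seed or a delay state, and take running means with its pattern. Then for $0\le j\le N$,
\[
\Big|R_j([V(s)])-\max_a\Big\{R_j([Q(s,a)])+\frac{\theta^0(s,a)}{\lambda\phi_j}\Big\}\Big|\le H^{-5}.
\]
\end{lemma}

For the upper bound, simply dropping the weights in Lemma~\ref{lem:leader} would lose a factor $\chi$ per layer. The following lemma loses only $1+\calO((\chi-1)^2)$. For a nonnegative sequence $f$, let $\|f\|_*=\sum_{u\ge0}f_u(\sqrt{u+1}-\sqrt u)$.

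\begin{lemma}\label{lem:norm}
Let $f$ and $g$ be nonnegative nonincreasing sequences, and let $w_u\in[1,\chi]$. If $\sum_{u<t}w_uf_u\le\sum_{u<t}w_ug_u$ for all $t$, then $\|f\|_*\le K\|g\|_*$, where $K=\frac12(\chi^{1/2}+\chi^{-1/2})$.
\end{lemma}

In Lemmas~\ref{lem:leader} and~\ref{lem:norm}, $\chi\ge1$ is arbitrary.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Choice of the rewards.}
Let $c$ be the vector of all rewards $c_{s,j}$, and run the auxiliary dynamics. For a special action $j$ at a delay state $s$, use the data of its level and the pattern of $s$ to define
\[
g^j=\sum_i\mu_{ji}[V(X_i)]-[V(X_x)],\qquad\Phi_{s,j}(c)=z_jR_j(E^j)-R_j(g^j).
\]
Only finitely many iterations enter $\Phi$, and all visitation probabilities are positive. So $\Phi$ is continuous. Clip each coordinate of $\Phi$ to $[-2,2]$. The result is a continuous map of a cube into itself, and by Brouwer's theorem it has a fixed point. We use this fixed point as $c$.

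\paragraph{The profiles follow the targets.}
We show by induction on $l$ that every $X_y$ of level $l$ satisfies
\begin{equation}\label{eq:induct}
\big\|[V(X_y)]-U^y\big\|_\infty\le4(l+1)H^{-4}\le4H^{-3}.
\end{equation}
At the seed $X_k$, the expression maximized in Lemma~\ref{lem:profile} is
\[
\frac1{t_j}\Big(\sum_{i\le a}|I_i|U^k_i+(t_j-t_a)U^k_a\Big).
\]
Since $U^k$ is nondecreasing, this is largest at $a=j$, where it equals $R_j(U^k)$. Now \eqref{eq:invert} gives \eqref{eq:induct} for $l=0$.

Let $l\ge1$, let $s=s_{l,b}$, and let $j$ be special at $s$. By the induction hypothesis, $\|g^j-f^j\|_\infty\le8H^{-3}$. Lemma~\ref{lem:targets}(b) and \eqref{eq:move} then give
\begin{equation}\label{eq:peak}
R_j(g^j)-R_i(g^j)\ge z_jR_j(E^j)\ge0\qquad(i\ne j).
\end{equation}
In particular $\Phi_{s,j}(c)$ lies between $-R_j(g^j)$ and $-R_0(g^j)$. Since $\|g^j\|_\infty\le1+8H^{-3}$, the clipping is inactive and $c_{s,j}=\Phi_{s,j}(c)$. Hence
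\[
R_i([Q(s,j)])-R_i([V(X_x)])=z_jR_j(E^j)-\big(R_j(g^j)-R_i(g^j)\big).
\]
This equals $z_jR_j(E^j)$ for $i=j$, and by \eqref{eq:peak} it is at most zero for $i\ne j$. The non-special actions, which include action $0$, have profile $[V(X_x)]$. By \eqref{eq:move}, for every $i$,
\[
\max_aR_i([Q(s,a)])=R_i\Big([V(X_x)]+\sum_{j\text{ special at }s}z_jE^j\Big).
\]
Lemma~\ref{lem:profile} and \eqref{eq:invert} show that $[V(s)]$ is within $H^{-4}$ of the vector in parentheses. Average over $b\in\{0,1\}$ and apply Lemma~\ref{lem:targets}(a). The error at $X_{x+1/m}$ then exceeds the error at $X_x$ by at most $4H^{-4}$. This proves \eqref{eq:induct}.

\paragraph{The optimality gap.}
Let $j=N-2J$, so that $q^{j-N}\le1/4$ and $U^N_j\le N\zeta+(1-N\zeta)/4\le5/8$. Since $V^t(X_N)$ is nondecreasing, \eqref{eq:induct} gives
\[
Q^t(\sen,0)=V^t(X_N)\le\tfrac58+4H^{-3}<\tfrac23\qquad\text{for }t\le t_{j-1}.
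\]
Up to this time the auxiliary dynamics therefore coincide with exact MDNPG, and $V^t(\sen)\le2/3$. On the other hand, $[V(X_N)]_N\ge1-4H^{-3}$ is an average of values of policies. So $V^\star(\sen)\ge1-4H^{-3}$. The entrance has initial probability $1/2$, and the other initial states have nonnegative gaps. In the actual reward scale,
\[
V^\star-V(\theta^t)\ge\tfrac1{16}\big(\tfrac13-4H^{-3}\big)>\tfrac1{50}\qquad\text{for }t\le t_{j-1}.
\]
Finally, \eqref{eq:params} and $\log q\ge\alpha/2$ give
\[
t_{j-1}\ge t_0q^{N-k_0}\ge(1+1/\eta)\exp(\alpha^2H/600)\ge(1+1/\eta)\exp(10^{-6}\delta^4H).
\]
This completes the proof.

\begin{remark}[Other networks]
The proof needs only that $W$ maps each vector that is constant on both groups of agents to its average. For even $n\ge4$, this also holds on the ring with weights $(\frac14,\frac12,\frac14)$ and alternating groups. It holds as well on the complete bipartite graph between the groups, with self-weight $\frac12$ and equal edge weights. So Theorem~\ref{thm:lower} is valid on these networks too.
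\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

In this proof $\lambda=\eta H$, $\chi=1+\delta^2/4$ and $Q_{\max}=H$. By Lemma~\ref{lem:leader}, the errors $e_t(s)=V^\star(s)-V^t(s)\in[0,2H]$ are nonincreasing. Fix $s$ and an optimal action $a^\star$ at $s$, and let
\[
g_t=V^\star(s)-Q^t(s,a^\star)=\sum_{s'}P(s'|s,a^\star)e_t(s').
\]
Keeping only the term $a^\star$ in Lemma~\ref{lem:leader} gives
\[
\sum_{u<t}w^u(s)e_u(s)\le\sum_{u<t}w^u(s)g_u+\frac D\lambda+2\chi H.
\]
Let $\tau=\lceil D/(2\eta H^2)+\chi\rceil$. We claim that for every integer $t$,
\[
\sum_{u<t}w^u(s)e_u(s)\le\sum_{u<t}w^u(s)\big(g_u+2H\,\mathbf 1\{u<\tau\}\big).
\]
For $t\ge\tau$ this follows from the preceding display, and for $t<\tau$ it follows from $e_u(s)\le2H$. Lemma~\ref{lem:norm} now yields
\[
\|e(s)\|_*\le K\Big(\sum_{s'}P(s'|s,a^\star)\|e(s')\|_*+2H\sqrt\tau\Big).
\]
Backward induction over the layers gives $\|e(s)\|_*\le2H^2K^H\sqrt\tau$. By monotonicity $e_t(s)\sqrt{t+1}\le\|e(s)\|_*$, so
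\[
e_t(s)^2\le\frac{4H^4\tau K^{2H}}{t+1}.
\]
The theorem follows because $\tau\le D/(2\eta H^2)+9/4$ and $K^2=1+(\chi-1)^2/(4\chi)\le\exp(\delta^4/64)$.

\subsection{Proof of Corollary~\ref{cor:stoch}}

For even $n$ we have $p=1/2$. So one MDP and one initial parameter serve for all even $n$, and the exact iterates do not depend on $n$. By \eqref{eq:storm},
\[
\bar v^t-\nabla V(\theta^t)=(1-\beta)\big(\bar v^{t-1}-\nabla V(\theta^{t-1})\big)+\frac1n\sum_iZ_i^t.
\]
Given the past, the vectors $Z_i^t$ are independent and centered. They are bounded uniformly in $i$ and $n$ while $\theta^t$ and $\theta^{t-1}$ lie in a fixed compact set. The initial error $\bar v^0-\nabla V(\theta^0)$ is also an average of this kind. The preconditioner in \eqref{eq:avg} does not depend on $n$, and it is continuous in $\theta$ because each $F_i$ has constant rank. By induction on $t$ and Chebyshev's inequality, $\bar v^t-\nabla V(\theta^t)\to0$ and $\theta^t$ converges to the exact iterate, both in probability. Since \eqref{eq:lower} consists of finitely many strict inequalities, the corollary follows.

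\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:update}}

Let $\pi_s=\pi^t(\cdot|s)$ and $C_s=\mathrm{diag}(\pi_s)-\pi_s\pi_s^{\mathsf T}$. The matrix $F_i(\theta^t)$ is block diagonal with blocks $d_i^t(s)C_s/H$. By the policy gradient theorem, the block of $\nabla V_i(\theta^t)$ at $s$ is $d_i^t(s)C_sQ^t(s,\cdot)$. Thus \eqref{eq:avg} reads
\[
\theta^{t+1}(s,\cdot)=\theta^t(s,\cdot)+\eta Hw^t(s)\,C_s^\dagger C_sQ^t(s,\cdot).
\]
The projection $C_s^\dagger C_s$ subtracts a constant vector, which does not affect the softmax. This gives \eqref{eq:mw}. Each $d_i^t(s)$ is the same nonnegative linear function of $\rho_i$, so $d_i^t(s)\le(1+\delta)d_j^t(s)$. The Cauchy--Schwarz and Kantorovich inequalities then give
\[
1\le w^t(s)\le\frac{(2+\delta)^2}{4(1+\delta)}\le1+\frac{\delta^2}4.
\]
The last claim holds because the block of $\frac1n\sum_iF_i^\dagger$ at $s$ is $w^t(s)$ times that of $\bar F^\dagger$.

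\subsection{Proof of Lemma~\ref{lem:targets}}

Write $U=U^x=\zeta\sum_{i<k}G^i+aG^k+a'G^{k+1}$, where $a,a'\ge0$ and $a+a'=1-k\zeta\ge1/2$. Let $\nu_j=U_{j+1}-U_j\ge0$. The increment $G^i_{j+1}-G^i_j$ is $\alpha q^{j-i}$ for $j<i$ and zero otherwise. Hence $\nu_{k-1}\ge\alpha/(2q^2)\ge\alpha/3\ge\zeta$, and
\[
\nu_j=\zeta+(\nu_{k-1}-\zeta)q^{j-k+1}\qquad(j<k).
\]
It follows that
\begin{equation}\label{eq:nu}
\nu_j\ge\max\{\zeta,\ \alpha q^{j-k}/3\}\qquad\text{and}\qquad q^{i-j}\nu_j\le\nu_i\le\nu_j\qquad(i\le j<k).
\end{equation}

\paragraph{The numbers $z_j$ and part (a).}
Put $\vartheta=(1-(k+1)\zeta)/m$, so that $U^{x+1/m}-U^x=\vartheta(G^{k+1}-G^k)$. Entry $j$ of $G^{k+1}-G^k$ is $-\alpha q^{j-k-1}$ for $j\le k$ and zero for $j>k$. Define
\[
y_j=q^{-1}\big(q^{j-k}-q^{2(j-k)}\big),\qquad z_j=2\vartheta y_j.
\]
Then $y_k=0$ and $y_j-q^2y_{j-1}=-\alpha q^{j-k-1}$. So $\sum_{j=J}^{k-1}y_jE^j$ agrees with $G^{k+1}-G^k$ in all entries $j>J$. In the other entries the two vectors differ by at most $q^{J-k}\le3H^{-4}$. This proves (a). By \eqref{eq:nu} and the choice of $m$, we also have
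\begin{equation}\label{eq:z}
0\le z_j\le\alpha q^{j-k}/128\le3\nu_j/128.
\end{equation}

\paragraph{The numbers $\mu_{ji}$.}
Fix $J\le j<k$ and define $Y_i=(1+\alpha/4)U_{\min\{i,j\}}$. Its last entry is $S=(1+\alpha/4)U_j$. We have $S\le1$, because $U_j\le1-\nu_{k-1}\le1-\alpha/3$. Freezing $G^i$ from entry $j$ onward leaves it unchanged if $i\le j$, and turns it into $q^{j-i}G^j$ if $i\ge j$. Thus, with $\zeta'=(1+\alpha/4)\zeta$,
\[
Y=\zeta'\sum_{i<j}G^i+(S-j\zeta')G^j,\qquad S-j\zeta'\ge0.
\]
Let $\Lambda_i=(S-i\zeta')/(1-i\zeta)$ for $0\le i\le j$, and let $\Lambda_{j+1}=0$. This sequence is nonincreasing because $\zeta'\ge S\zeta$. So the numbers $\mu_{ji}=\Lambda_i-\Lambda_{i+1}$ are nonnegative and sum to $S\le1$. In the expansion of $\sum_r\mu_{jr}U^r$, the coefficients of $G^i,\dots,G^j$ add up to $(1-i\zeta)\Lambda_i=S-i\zeta'$ for each $i\le j$. The same is true of $Y$. Hence $\sum_r\mu_{jr}U^r=Y$ and $f^j=Y-U$.

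\paragraph{Part (b).}
Write $f=f^j$. Summation by parts gives
\[
R_{i+1}(f)-R_i(f)=\Big(\frac1{\phi_i}-\frac1{\phi_{i+1}}\Big)M_i,\qquad M_i=\sum_{r\le i}\phi_r(f_{r+1}-f_r),
\]
and the factor in parentheses is at least $\alpha/(\chi^2t_{i+1})$. The increment $f_{r+1}-f_r$ is $\alpha\nu_r/4$ for $r<j$ and $-\nu_r$ for $r\ge j$. By \eqref{eq:nu} and $q^j\ge2$,
\[
\frac{\nu_jt_j}{3\alpha}\le\nu_jt_j\,\frac{1-q^{-2j}}{q^2-1}\le\sum_{r<j}\phi_r\nu_r\le\frac{\chi\nu_jt_j}\alpha.
\]
Therefore $M_i\ge0$ for $i<j$, and $M_{j-1}\ge\nu_jt_j/12$. For $i\ge j$ we get $M_i\le(\chi/4-1)\nu_jt_j\le-\nu_jt_j/2$. So $R_i(f)$ increases up to $i=j$ and decreases afterwards. Since $\chi\le9/8$, for all $i\ne j$,
\[
R_j(f)-R_i(f)\ge\alpha\nu_j\min\Big\{\frac1{12\chi^2},\frac1{2q\chi^2}\Big\}\ge\frac{\alpha\nu_j}{16}.
\]
By \eqref{eq:z}, $\chi\alpha z_j\le\alpha\nu_j/32$. By \eqref{eq:params} and \eqref{eq:nu}, $16H^{-3}\le\alpha\zeta/32\le\alpha\nu_j/32$. This proves (b).

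\subsection{Proof of Lemma~\ref{lem:leader}}

Let $Z(t)$ denote the logarithmic term in the lemma, so that $Z(0)=0$. For an integer $u$ and $x\in[0,1]$,
\[
Z(u+x)-Z(u)=\frac1\lambda\log\sum_a\pi^u(a|s)\exp\big(\lambda xw^u(s)Q^u(s,a)\big).
\]
This function of $x$ is convex. Its derivative is $w^u(s)V^u(s)$ at $x=0$ and $w^u(s)\sum_a\pi^{u+1}(a|s)Q^u(s,a)$ at $x=1$. The same is true at every state reachable from $s$. Backward induction over the layers therefore gives
\[
V^u(s)\le\sum_a\pi^{u+1}(a|s)Q^u(s,a)\le V^{u+1}(s).
\]
Thus $0\le Z'-w^u(s)V^u(s)\le\chi(V^{u+1}(s)-V^u(s))$ on $(u,u+1)$. Integrating and telescoping proves the lemma.

\subsection{Proof of Lemma~\ref{lem:profile}}

All implicit constants in this proof are absolute. Call an integer $u$ \emph{good for epoch $j$} if $(1+\xi)t_{j-1}\le u\le(1-\xi)t_j$.

\paragraph{The clocks.}
At a clock, the expected value of the next state is at most $2H\cdot H\kappa_0$ in absolute value. Up to time $t_N$, it changes each logit by at most $2\lambda\chi t_NH^2\kappa_0\le1/2$. Apart from this contribution, the logit of action $i+1$ minus that of action $i$ at iteration $u$ is $H^9(u/t_i-1)$. If $u$ is good for epoch $j$, this difference is at least $H$ for $i<j$ and at most $-H$ for $i\ge j$. So both clocks play $j$ with probability at least $1-He^{1-H}\ge1-\xi$.

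\paragraph{The weights.}
Let $s$ have level $l$ and pattern $\omega$. Let $u$ be good for epoch $j$, and let $s_*$ be the clock of weight $\omega_j$. Agent $i$ starts at $s_*$ and is sent directly to $s$ with probability between $(1-\xi)\rho_i(s_*)\kappa_l$ and $\rho_i(s_*)\kappa_l$. There are three other ways to reach $s$:
\begin{itemize}
\item directly from the other clock, with probability at most $\xi\kappa_l$;
\item from a clock through a higher level, with probability at most $2\sum_{l'>l}\kappa_{l'}\le3\xi\kappa_l$;
\item from the entrance, with probability at most $\xi\kappa_l$ by \eqref{eq:closed}.
\end{itemize}
Since $\rho_i(s_*)\ge1/9$, we obtain $d_i^u(s)=(1+\calO(\xi))\rho_i(s_*)\kappa_l$ for every $i$. The formula in \eqref{eq:mw} then gives $w^u(s)=\omega_j+\calO(\xi)$.

The real times in $I_i$ whose integer part is not good for epoch $i$ have measure $\calO(\xi t_i)$, because $\xi t_0\ge1$. At those times $w^u(s)$ still lies in $[1,\chi]$. Hence
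\[
\sum_{i\le j}\int_{I_i}|w^u(s)-\omega_i|\,du=\calO(H\xi t_j)=\calO(H^{-7}t_j).
\]

\paragraph{The running means.}
Apply Lemma~\ref{lem:leader} at $t=t_j$ with $Q_{\max}=2H$. The largest initial logit at $s$ is zero. So the logarithmic term differs by at most $\lambda^{-1}\log|\calA|$ from
\[
\max_a\Big\{\int_0^{t_j}w^u(s)Q^u(s,a)\,du+\frac{\theta^0(s,a)}\lambda\Big\}.
\]
Replacing $w^u(s)$ by the pattern changes each integral by $\calO(H^{-6}t_j)$. The total error is
\[
\lambda^{-1}\log H+4\chi H+\calO(H^{-6}t_j)\le H^{-5}t_j.
\]
Dividing by $\phi_j\ge t_j$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:norm}}

Let $\sigma_t=\sum_{u<t}w_u$. For each integer $t\ge1$ define the affine function
\[
\ell_t(y)=K\sqrt t+\frac{y-\sigma_t}{2\sqrt{\chi t}}.
\]
We have $\sigma_u-\sigma_t\ge u-t$ for $u\ge t$, and $\sigma_u-\sigma_t\ge\chi(u-t)$ for $u\le t$. In these two cases, respectively,
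\[
\ell_t(\sigma_u)\ge\frac{\sqrt{\chi t}}2+\frac u{2\sqrt{\chi t}}\ge\sqrt u,\qquad
\ell_t(\sigma_u)\ge\frac{\sqrt{t/\chi}}2+\frac u{2\sqrt{t/\chi}}\ge\sqrt u.
\]
Put $\psi(y)=\inf_t\ell_t(y)$ for $y>0$, and $\psi(0)=0$. Then $\psi$ is concave and nondecreasing, and $\sqrt t\le\psi(\sigma_t)\le K\sqrt t$. So the slopes $b_u=(\psi(\sigma_{u+1})-\psi(\sigma_u))/w_u$ are nonnegative and nonincreasing, and
\[
\sqrt t\le\sum_{u<t}b_uw_u\le K\sqrt t\qquad\text{for all }t.
\]
By summation by parts, an inequality between all partial sums of two nonnegative sequences is preserved when both are multiplied by a nonnegative nonincreasing sequence. Apply this with the multipliers $f$, $b$ and $g$ in turn:
\[
\|f\|_*\le\sum_ub_uw_uf_u\le\sum_ub_uw_ug_u\le K\|g\|_*.
\]

\section{Conclusions}\label{sec:concl}

Spectral bounds on the preconditioners suffice for the stationarity rate of MDNPG, but they do not preserve the global guarantee of NPG. For exact softmax MDNPG with exact averaging, a constant step size and $\gamma\ge1-1/H$, a relative disagreement $\delta$ among the initial distributions costs $\exp(\Theta(\delta^4H))$ in the worst case, up to polynomial factors. In this setting the cost disappears if the agents average their visitation probabilities before inverting, because then $w^t\equiv1$.

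Several questions remain. Our instance depends on the step size, starts from a nonuniform policy, and contains states that are visited with exponentially small probability. We do not know which of these features can be removed while keeping its size polynomial. Increasing step sizes and entropy regularization are not covered. It also remains to extend the upper bound to general networks and to find the sharp constant in the exponent.

\end{document}
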